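\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\rea{\mathbb{R}}
\def\X{\mathcal{X}}
\def\sat{\operatorname{sat}}

\begin{document}

\title{Global Stability of PI Passivity-based Control without Averaging\\ for Power Converters Built from Switching Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PI passivity-based control stabilizes the averaged model of a power converter globally, whatever its gains. We establish this property for the pulse-width-modulated circuit itself. The circuit may contain monotone resistors, ideal diodes and any number of independently driven two-position switches. Each switch is controlled from its own current and blocking voltage, with one pulse per period and no observer. Suppose that all storage elements are lossy and that the switch signals obey certain slew-rate bounds, which hold if the blocking voltages stay positive and are explicit for the boost and buck-boost converters. Then all solutions converge to one periodic orbit, for \emph{every switching frequency, every reference and all gains}. Without the slew-rate bounds, global exponential stability for all gains holds above a gain-independent frequency. This requires an operating point in continuous conduction with positive blocking voltages, and an explicit slope condition that is \emph{sharp} for a single switch. If sliding is allowed and the blocking voltages are nonnegative, a comparator version is nonexpansive with no condition on losses, frequency or slope. Conversely, on the averaged model, a local controller that is stable with every passive circuit must, to first order, feed back the passive output alone.
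\end{abstract}

\section{Introduction}
\label{sec1}

The attraction of the PI passivity-based controller (PI-PBC) of \cite{PER,HER} is that no choice of its gains can destabilize the converter. Bobtsov, Ortega, Nikolaev and He \cite{BOB} set out to make this guarantee available in practice. They replaced the full-state measurement by a finite-time observer, assuming known parameters and an excitation condition. Their theorem concerns the averaged model, in which the position of a switch is a continuous variable.

A real switch is driven by a modulator, and a loop whose averaged model is stable may then exhibit subharmonics or chaos \cite{BAN}. The ripple fed back to the modulator grows with the gain. Hence averaging, which fixes the gains and then raises the frequency, cannot justify a statement about \emph{all} gains. We show in Proposition \ref{pro2} that this is a real obstruction. With a single switch and a duty ratio above one half, the modulated PI-PBC without slope compensation is unstable for large gains, however fast the switching.

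Our goal is a version of the PI-PBC with the following features.
\begin{enumerate}[{\bf P1}]
\item Global stability holds for all gains on the \emph{exact switched model}, with saturation of the duty ratio and, where the hypotheses allow it, discontinuous conduction.
\item Each switch uses only the current that it commutates and the voltage that it blocks.
\item Stability depends on inequalities on the parameters, and not on their exact values.
\end{enumerate}
The main results are Propositions \ref{pro1} and \ref{pro2}, which achieve this for lossy circuits in which each gate signal drives one two-position switch. The first holds at every switching frequency, under slew-rate bounds. The second dispenses with these bounds at high frequency, for operating points in continuous conduction with positive blocking voltages. For one switch it identifies the least compensation that is needed. The regulated quantity is the ratio of switch current to switch voltage, and Proposition \ref{pro4} shows that this choice is forced. As in \cite{HER,BOB}, converting a desired output voltage into a reference requires the parameters.

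The closest earlier results are the following. The energy in the increment, on which all our proofs rest, is due to Sanders and Verghese \cite{SAN}. Time-varying references are treated in \cite{CIS}, with a continuous-valued input. Zonetti \emph{et al.} \cite{ZON} study saturation and parameter mismatch on the averaged model, the latter when the input matrix has rank $n-1$. The ratio of current to voltage appears in the averaged boost controller of \cite{KOS}. Moreschini \emph{et al.} \cite{MOR} obtain stability for all gains in discrete time, but their plant is the midpoint discretization of the averaged model.

On switched models, the subharmonic boundaries of current-mode control come from linearization \cite{HSU,FAN}. Large-signal tests for a given converter and given gains have been derived from matrix inequalities \cite{ALM} and from sector and small-gain arguments \cite{CUIa,CUIb}. Lyapunov-based switching rules \cite{DEA,EGI} use the full state and a model, and do not retain the PI and its modulator. We know of no earlier result that covers all PI gains on the modulated circuit for a general class of converters.

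Two observations drive the design.
\begin{enumerate}[{\bf T1}]
\item A two-position switch enters the model through a matrix of rank at most two. Up to a positive factor, its passive output is therefore the same at all operating points with a given ratio of current to voltage.
\item Two modulated solutions exchange incremental energy only between their turn-off instants. With a carrier proportional to the blocking voltage, this exchange is bounded by one sample of the passive output, and the PI can be wrapped around that sample.
\end{enumerate}

Section \ref{sec2} states the model and the problem, and Section \ref{sec3} describes the controller. The stability results are proved in Section \ref{sec4} and applied to standard converters in Section \ref{sec5}. Section \ref{sec6} concludes.

\medskip
\noindent{\bf Notation.} $|\cdot|$ is the Euclidean norm and $\sat$ is the componentwise projection on $[0,1]$. We write $\gamma^+:=\max\{\gamma,0\}$, and $N_\X(x)$ is the normal cone of a convex set $\X$ at $x$. Integrals are oriented, so $\int_a^b=-\int_b^a$. The switch index $j$ is dropped when a single switch is considered.

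\section{The Switched Model and Problem Formulation}
\label{sec2}

\subsection{Converters built from switching cells}

Replacing the duty ratios in the model of \cite{HER,BOB} by the switch positions $q_j\in\{0,1\}$ gives
\begin{equation}
\label{ph}
\dot x=(J_0-R)Qx+G_0E+\sum_{j=1}^m q_j\,(J_jQx+G_jE),\qquad x\in\rea^n,
\end{equation}
where the $J_j$ are skew-symmetric, $R\ge0$ and $Q>0$. We take $Q^{1/2}x$ as the state, so that the stored energy is $\frac12|x|^2$. To include nonlinear resistors and diodes we work with
\begin{equation}
\label{sys}
\dot x\in F(x,q)-N_\X(x),\qquad F(x,q):=f(x)+\sum_{j=1}^m q_jg_j(x).
\end{equation}
The nonempty closed convex set $\X$ collects the constraints imposed by ideal diodes. Without diodes $\X=\rea^n$. The following is assumed throughout.

\begin{assumption}
\label{ass1}
The map $f$ is globally Lipschitz and, for some $\alpha\ge0$ and all $x,x'$,
$$
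(x-x')^\top(f(x)-f(x'))\le-\alpha|x-x'|^2 .
$$
For each $j$ there are $a_j,b_j\in\rea^n$ and $v_j^0,i_j^0\in\rea$ such that
\begin{equation}
\label{cell}
g_j(x)=b_jv_j(x)-a_ji_j(x),\qquad v_j(x):=a_j^\top x+v_j^0,\qquad i_j(x):=b_j^\top x+i_j^0 .
\end{equation}
\end{assumption}

Equation \eqref{cell} describes the usual switching cell \cite{VOR}. It applies the voltage $q_jv_j$ to an inductive branch carrying the current $i_j$, and draws the current $q_ji_j$ from the side that holds the \emph{blocking voltage} $v_j$. For \eqref{ph} it means that either $J_j=0$, or $J_j$ has rank two and its range contains $G_jE$. The buck, boost, buck-boost and \'Cuk converters have this form, as do their interconnections through RLC networks. The hypothesis $R>0$ of \cite{BOB} gives $\alpha>0$.

For each measurable $q:\rea_+\to[0,1]^m$ and each $x(0)\in\X$, the inclusion \eqref{sys} has a unique locally Lipschitz solution in $\X$. Almost everywhere, $\dot x$ is the projection of $F(x,q)$ on the tangent cone, so that $|\dot x|\le|F(x,q)|$. See \cite[Ch.~III]{BRE} and \cite{BRO}.

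\subsection{The energy in the increment}

Define
$$
\omega_j(x',x):=v_j(x')\,i_j(x)-i_j(x')\,v_j(x).
$$

\begin{lemma}
\label{lem1}
Any two solutions $(x,q)$ and $(x',q')$ of \eqref{sys} satisfy, almost everywhere,
\begin{equation}
\label{inc}
\frac{d}{dt}\,\frac12|x-x'|^2\le-\alpha|x-x'|^2+\sum_j(q_j-q_j')\,\omega_j(x',x).
\end{equation}
Moreover, if $s:=\beta i-\gamma v$ with $\beta,\gamma\in\rea$, and primes denote values at $x'$, then
\begin{equation}
\label{key}
\beta\,\omega(x',x)=v's-vs'.
\end{equation}
\end{lemma}

\begin{proof}
From \eqref{cell}, $g_j(x)^\top(x-x')=g_j(x')^\top(x-x')=\omega_j(x',x)$. Together with the monotonicity of $-f$ and $N_\X$, this gives \eqref{inc}. Identity \eqref{key} follows by expansion.
\end{proof}

Since $|\omega_j(x',x)|\le|g_j(x')||x-x'|$, we also have
\begin{equation}
\label{lip}
\frac{d}{dt}|x-x'|\le-\alpha|x-x'|+\sum_j|q_j-q_j'|\,|g_j(x')|.
\end{equation}
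Similarly, fix $x_0\in\X$ and let $F_0:=\max_{q\in[0,1]^m}|F(x_0,q)|$. Then
\begin{equation}
\label{abs}
\frac{d}{dt}|x-x_0|\le-\alpha|x-x_0|+F_0 .
\end{equation}
Thus, if $\alpha>0$, every solution enters the compact set
$$
\Omega:=\{x\in\X:|x-x_0|\le F_0/\alpha+1\}
$$
in finite time and remains there. Periodic solutions satisfy $|x-x_0|\le F_0/\alpha$.

\begin{remark}
\label{rem1}
At an equilibrium $\bar x$ of the averaged model, the passive output of \cite{HER} is $\omega_j(\bar x,x)$. If $\bar v_j>0$, it equals $\bar v_j(i_j-\bar\rho_jv_j)$ with $\bar\rho_j:=\bar i_j/\bar v_j$. The factor $\bar v_j$ can be absorbed in diagonal gains. So the PI-PBC involves only two signals and one number per switch.
\end{remark}

\noindent{\bf Control Objective.} Fix a period $T>0$. A \emph{modulated} solution is one in which switch $j$ is on during $[kT,kT+\tau_j(k))$ and off for the rest of the $k$-th period. Its duty ratio is $u_j(k):=\tau_j(k)/T\in[0,1]$. We seek a causal PI law, generating $\tau_j(k)$ from $v_j$ and $i_j$, under which all solutions converge to one $T$-periodic orbit, for all values of the gains.

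\section{Controller Design}
\label{sec3}

\subsection{The modulated PI-PBC}

Within a period we measure the time $t\in[0,T]$ from its beginning. Each switch has two $C^1$ \emph{carriers} $\beta_j(t)>0$ and $\gamma_j(t)$, which define
\begin{equation}
\label{s}
s_j(t):=\beta_j(t)\,i_j(x(t))-\gamma_j(t)\,v_j(x(t)).
\end{equation}
The simplest choice is $\beta_j=1$ and $\gamma_j=\rho_j-M_jt$, where $\rho_j$ is the reference and $M_j$ is the compensating slope. Carriers scaled by a converter voltage are familiar from nonlinear-carrier rectifiers \cite{MAK}.

Each switch also has its own gains $K_P\ge0$ and $K_I>0$, and an integrator state $z\in[0,1]$. Put $K:=K_P+TK_I$ and $\lambda:=TK_I/K\in(0,1]$. The controller is
\begin{subequations}
\label{pi}
\begin{align}
\tau(k)&=\min\{t\in[0,T]:\ t/T+Ks(t)\ge z(k)\},\label{pia}\\
z(k+1)&=z(k)+\lambda\,(u(k)-z(k)),\label{pib}
\end{align}
\end{subequations}
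with $\tau(k)=T$ if the set is empty. Equation \eqref{pia} is a comparator with a latch, and \eqref{pib} is the automatic-reset form of an integrator \cite{AST}. There are at most $m$ turn-off events per period, so closed-loop solutions exist and are unique.

Define the sampled output $y(k):=s(\tau(k))$. By continuity of $s$,
\begin{equation}
\label{sat}
u(k)=\sat\big(z(k)-Ky(k)\big).
\end{equation}
When the saturation is inactive, \eqref{pi} is therefore the PI
$$
z(k+1)=z(k)-TK_Iy(k),\qquad u(k)=z(k+1)-K_Py(k).
$$

\subsection{Steady orbits and passivity of the PI}

A \emph{steady orbit} is a $T$-periodic modulated solution $x^\star$, with constant duty ratio $u^\star$, whose sampled output satisfies
\begin{equation}
\label{vi}
y_j^\star\,(w-u_j^\star)\ge0\qquad\text{for all } w\in[0,1]\text{ and all }j .
\end{equation}
In particular, $y_j^\star=0$ unless the duty ratio is saturated. The definition does not involve the gains. Given a steady orbit and another modulated solution, we write
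$$
\tilde x:=x-x^\star,\qquad \tilde z:=z-u^\star,\qquad \delta:=\tau-\tau^\star,\qquad H(k):=\tfrac12|\tilde x(kT)|^2 .
$$
Stability of the orbit means stability of the point $(x^\star(0),u^\star)$ for the map that advances $(x(kT),z(k))$ by one period.

\begin{lemma}
\label{lem2}
If $\alpha>0$, a steady orbit exists. Over the $k$-th period, every modulated solution satisfies
\begin{gather}
H(k+1)-H(k)\le-\alpha\int_0^T|\tilde x|^2dt+\sum_jS_j,\qquad S_j:=\int_{\tau_j^\star}^{\tau_j}\omega_j(x^\star,x)\,dt,\label{bal}\\
H(k+1)-g_\star^2|\delta|^2\le|\tilde x(t)|^2\le4H(k)+2g_\star^2|\delta|^2,\label{osc}
\end{gather}
where $g_\star^2:=\sum_j\max_t|g_j(x^\star(t))|^2$.
\end{lemma}

\begin{proof}
For constant $u\in[0,1]^m$, \eqref{lip} shows that the period map is a contraction of $\X$. It also shows that the resulting periodic solution depends continuously on $u$. Hence so does its sampled output $y(u)$. By Brouwer's theorem, $u\mapsto\sat(u-y(u))$ has a fixed point, and this point satisfies \eqref{vi}.

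The signals $q_j$ and $q_j^\star$ differ only between $\tau_j^\star$ and $\tau_j$, where $q_j-q_j^\star$ is the sign of $\delta_j$. So \eqref{inc} gives \eqref{bal}. Likewise, \eqref{lip} gives $|\tilde x(t_2)|\le|\tilde x(t_1)|+g_\star|\delta|$ for $0\le t_1\le t_2\le T$, and \eqref{osc} follows.
\end{proof}

The PI remains passive when its output passes through an arbitrary monotone function. This matters because the function that arises below is unknown to the controller.

\begin{lemma}
\label{lem3}
Let $\psi_j:[0,1]\to\rea$ be continuous and nondecreasing, with $\psi_j(u_j^\star)=0$. Put $\Psi_j(z):=K_{I,j}^{-1}\int_{u_j^\star}^z\psi_j\ge0$. Under \eqref{pi} the following hold.
\begin{enumerate}[(a)]
\item $Ty_j(k)\,\psi_j(u_j(k))\le\Psi_j(z_j(k))-\Psi_j(z_j(k+1))$.
\item Suppose that each $\psi_j$ is $C^1$ with positive derivative. Suppose also that, for some $\kappa_1>\kappa_2>0$, $c>0$ and all $k\ge k_0$,
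\begin{equation}
\label{str}
\kappa_1H(k+1)-\kappa_2H(k)\le\sum_jTy_j\psi_j(u_j)-c|\delta|^2 .
\end{equation}
Then there are $B>0$ and $\theta\in(0,1)$, independent of the solution, such that
$$
|\tilde x(kT)|+|\tilde z(k)|\le B\theta^{k-k_0}\big(|\tilde x(k_0T)|+|\tilde z(k_0)|\big),\qquad k\ge k_0 .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{sat}, $(z-Ky-u)(u-u^\star)\ge0$, and hence $(z-Ky-u)\psi(u)\ge0$. Since $\Psi$ is convex,
$$
Ky\,\psi(u)\le(z-u)\psi(u)\le K_I\big(\Psi(z)-\Psi(u)\big).
$$
Convexity and \eqref{pib} also give $\lambda(\Psi(z)-\Psi(u))\le\Psi(z(k))-\Psi(z(k+1))$. Combine the two inequalities and use $\lambda K=TK_I$.

(b) From \eqref{pib}, $\tilde z_j(k+1)^2\le(1-\lambda_j)\tilde z_j(k)^2+\lambda_j\delta_j^2/T^2$. Therefore $V:=\kappa_1H+\sum_j\Psi_j(z_j)+cT^2|\tilde z|^2$ satisfies
$$
V(k+1)-V(k)\le-(\kappa_1-\kappa_2)H(k)-cT^2\sum_j\lambda_j\tilde z_j(k)^2 .
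$$
The claim follows because $V$ lies between two positive multiples of $H+|\tilde z|^2$.
\end{proof}

By \eqref{pib}, $\delta(k)$ is a linear function of $\tilde z(k)$ and $\tilde z(k+1)$. In view of \eqref{osc}, the estimate in (b) thus extends to the duty ratios and to the state between samples.

\section{Global Stability without Averaging}
\label{sec4}

\subsection{Arbitrary switching frequency}

\begin{assumption}
\label{ass2}
For each switch there are constants $c_0,c_1,c_2,c_3\ge0$ such that every modulated solution satisfies, almost everywhere while it is in $\Omega$,
\begin{equation}
\label{slew}
v\ge0,\qquad \frac{di}{dt}\ge-c_0v-c_1i,\qquad -c_2v\le\frac{dv}{dt}\le c_2v+c_3i .
\end{equation}
\end{assumption}

Since $|\dot x|$ is bounded on $\Omega$, the assumption holds with $c_1=c_3=0$ whenever the blocking voltages are positive on $\Omega$. This is the case, for instance, if each $v_j$ is a source voltage or is held above one by a precharge diode. Section \ref{sec5} gives examples in which $v$ may vanish.

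For each switch choose a slope $M>c_0$ and a reference $\rho\in\rea$, and generate the carriers by
\begin{equation}
\label{car}
\dot\beta=c_1\beta+c_3\gamma^+,\qquad\dot\gamma=-M\beta-c_2|\gamma|,\qquad\beta(0)=1,\quad\gamma(0)=\rho .
\end{equation}
These equations are globally Lipschitz and give $\beta\ge1$.

\begin{proposition}
\label{pro1}
Consider \eqref{sys} with $\alpha>0$, under Assumption \ref{ass2}, in closed loop with \eqref{pi} and \eqref{car}. The following hold for every $T>0$, all references, and all gains $K_P\ge0$, $K_I>0$.
\begin{enumerate}[(i)]
\item The state trajectory $x^\star$ of a steady orbit is unique, and $x(t)-x^\star(t)\to0$ for all initial conditions.
\item If the blocking voltages are positive along $x^\star$, the steady orbit is a globally asymptotically stable solution of the closed loop. Moreover, $\tilde x$, $\tilde z$ and $u-u^\star$ tend to zero exponentially.
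\end{enumerate}
\end{proposition}

\begin{proof}
Fix a steady orbit, and consider a period during which $x$ is in $\Omega$. From \eqref{slew},
$$
\beta\frac{di}{dt}\ge-c_0\beta v-c_1\beta i,\qquad-\gamma\frac{dv}{dt}\ge-c_2|\gamma|v-c_3\gamma^+i .
$$
Adding $\dot\beta i-\dot\gamma v$ and using \eqref{car}, we obtain
\begin{equation}
\label{mon}
\dot s\ge(M-c_0)\beta v\ge0 .
\end{equation}
The same holds for $s^\star$. By \eqref{key},
$$
S=\int_{\tau^\star}^\tau\frac{v^\star s}{\beta}\,dt-D,\qquad D:=\int_{\tau^\star}^\tau\frac{v\,s^\star}{\beta}\,dt .
$$
Define the nondecreasing function
$$
\psi(u):=\frac1T\int_{\tau^\star}^{uT}\frac{v^\star}{\beta}\,dt .
$$
If $\tau>\tau^\star$, then $s\le y$ on $[\tau^\star,\tau]$ by \eqref{mon}. Also $y^\star\ge0$ by \eqref{vi}, so $s^\star\ge0$ on that interval. If $\tau<\tau^\star$, these inequalities are reversed on $[\tau,\tau^\star]$, and so is the orientation of the integrals. In both cases $D\ge0$ and $S\le Ty\psi(u)-D$. Then \eqref{bal} becomes
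\begin{equation}
\label{pas1}
H(k+1)-H(k)\le\sum_jTy_j\psi_j(u_j)-\alpha\int_0^T|\tilde x|^2dt-\sum_jD_j .
\end{equation}
By Lemma \ref{lem3}(a), once the solution is in $\Omega$, the nonnegative function $W:=H+\sum_j\Psi_j(z_j)$ decreases by at least $\alpha\int_0^T|\tilde x|^2dt$ per period. So $\tilde x$ is square integrable. Its derivative is bounded, hence $\tilde x\to0$. This argument applies to every steady orbit, so all of them have the same state trajectory. This proves (i).

For (ii), let $v_j^\star\ge\underline v>0$. Then $\psi_j'>0$ and $W$ is positive definite. Initial states near $x^\star(0)$ lie in $\Omega$, so for them $W$ is nonincreasing from $k=0$. Thus $(x^\star(0),u^\star)$ is a stable fixed point.

By (i), $v_j\ge\underline v/2$ for all large times. By \eqref{mon}, $|s^\star(t)|\ge(M-c_0)\underline v\,|t-\tau^\star|$ between $\tau^\star$ and $\tau$. Hence $\sum_jD_j\ge2c|\delta|^2$ for some $c>0$ and all large $k$. Choose $\epsilon\in(0,\alpha]$ with $\epsilon Tg_\star^2\le c$. By \eqref{osc},
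$$
\alpha\int_0^T|\tilde x|^2dt\ge\epsilon TH(k+1)-c|\delta|^2 .
$$
So \eqref{pas1} gives \eqref{str} with $\kappa_1=1+\epsilon T$ and $\kappa_2=1$, and Lemma \ref{lem3}(b) completes the proof.
\end{proof}

\subsection{General converters and the sharp slope condition}

We now drop Assumption \ref{ass2}, so the blocking voltages may change sign during transients. Let $(\bar x,\bar u)$ be an equilibrium of the averaged model, with
\begin{equation}
\label{equ}
F(\bar x,\bar u)=0,\qquad\bar x\in\operatorname{int}\X,\qquad\bar u\in[0,1]^m,\qquad\bar v_j>0\ \text{ for all }j .
\end{equation}
Bars denote values at $\bar x$, and $\bar\rho_j:=\bar i_j/\bar v_j$. We use the linear carriers $\beta_j=1$ and $\gamma_j=\rho_j-M_jt$, with $M_j\ge0$. With $\Gamma_{jl}:=\bar g_j^\top\bar g_l$, define
\begin{equation}
\label{mu}
\mu_j:=M_j\bar v_j^2+\Big(\frac12-\bar u_j\Big)\Gamma_{jj}+\sum_{l\ne j}\min\{-\bar u_l\Gamma_{jl},\,(1-\bar u_l)\Gamma_{jl}\},
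\end{equation}
and put $\mu:=\min_j\mu_j$ and $\eta:=T+|\rho-\bar\rho|$.

\begin{proposition}
\label{pro2}
Assume $\alpha>0$ and \eqref{equ}. There is $\eta_0>0$, depending only on the circuit, on $(\bar x,\bar u)$ and on the slopes $M_j$, such that for $\eta\le\eta_0$ every steady orbit has the following properties.
\begin{enumerate}[(i)]
\item It satisfies $\max_t|x^\star(t)-\bar x|=O(\sqrt\eta)$.
\item If $\mu>0$, the converter is strictly shifted passive. That is, for every initial state and every sequence of duty ratios,
\begin{equation}
\label{pas2}
(1+\alpha T)H(k+1)-\Big(1+\frac{\alpha T}2\Big)H(k)\le\sum_jv_j^\star(\tau_j^\star)\,\delta_jy_j-\frac\mu2|\delta|^2 .
\end{equation}
Under \eqref{pi}, the orbit is a globally exponentially stable solution for all $K_P\ge0$ and $K_I>0$.
\item Let $m=1$, $\bar u<1$ and let $f$ be $C^1$ near $\bar x$. If $\mu<0$, the orbit is a solution of the closed loop, and it is unstable for all sufficiently large $K_P+TK_I$.
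\end{enumerate}
\end{proposition}

\begin{proof}
Let $\eta\le1$. The letter $B$ and the symbol $O$ stand for constants that depend only on the same data as $\eta_0$. Along any solution,
\begin{equation}
\label{vel}
|\dot x-F(\bar x,q)|\le B|x-\bar x|,\qquad F(\bar x,q)=\sum_l(q_l-\bar u_l)\bar g_l .
\end{equation}
Indeed, in a ball around $\bar x$ contained in $\operatorname{int}\X$ we have $\dot x=F(x,q)$. Outside this ball, both $|\dot x|\le|F(x,q)|$ and $|F(\bar x,q)|$ are at most $B|x-\bar x|$.

\medskip
\noindent\emph{Proof of (i).} By \eqref{abs} with $x_0=\bar x$, both $|x^\star|$ and $|\dot x^\star|$ are at most $B$. Hence, over a period,
$$
\omega_j(\bar x,x^\star(t))=\bar v_j\big(i_j^\star(t)-\bar\rho_jv_j^\star(t)\big)=\bar v_jy_j^\star+O(\eta).
$$
Apply \eqref{inc} to $x^\star$ and the constant solution $(\bar x,\bar u)$, and average over a period:
$$
\frac\alpha T\int_0^T|x^\star-\bar x|^2dt\le\sum_j\bar v_j(u_j^\star-\bar u_j)y_j^\star+B\eta\le B\eta .
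$$
The last step is \eqref{vi}. Since $x^\star$ varies by at most $BT$, (i) follows. It implies $|y^\star|\le B\sqrt\eta$ and $g_\star\le B$. For small $\eta$ it also implies $v_j^\star\ge\bar v_j/2$.

\medskip
\noindent\emph{Proof of (ii).} Fix a period and a switch $j$. Put
$$
e:=\max_{[0,T]}|\tilde x|,\qquad d:=e+\sqrt\eta,\qquad x_s:=x^\star(\tau^\star),\qquad v_s:=v(x_s).
$$
The function $\omega(x',x)$ is affine in each argument, with gradients $-g(x)$ in $x'$ and $g(x')$ in $x$. Therefore
\begin{equation}
\label{dif}
\omega(x^\star(t),x(t))-\omega(x_s,x(\tau))=-g(x(t))^\top\big(x^\star(t)-x_s\big)-g(x_s)^\top\big(x(\tau)-x(t)\big).
\end{equation}
By (i) and \eqref{vel}, for all $t$ and almost all $t'$ in the period,
\begin{equation}
\label{slo}
\begin{aligned}
g(x(t))^\top\dot x^\star(t')&=\bar g^\top F(\bar x,q^\star(t'))+O(d),\\
g(x_s)^\top\dot x(t')&=\bar g^\top F(\bar x,q(t'))+O(d).
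\end{aligned}
\end{equation}
The errors are linear in $e$, however large $e$ is, because $\dot x^\star$ and $g(x_s)$ are bounded.

Let $\sigma_1$ and $\sigma_0$ be the minima of $\bar g_j^\top F(\bar x,q)$ over $q\in\{0,1\}^m$ with $q_j=1$ and $q_j=0$, respectively. By \eqref{mu} and \eqref{vel},
$$
\tfrac12(\sigma_0+\sigma_1)=\mu_j-M\bar v^2 .
$$
If $\tau>\tau^\star$, then $q_j=1$ and $q_j^\star=0$ on $(\tau^\star,\tau)$. There, by \eqref{slo}, the right side of \eqref{dif} is at most
$$
-\sigma_0(t-\tau^\star)-\sigma_1(\tau-t)+Bd|\delta_j| .
$$
If $\tau<\tau^\star$, then $q_j=0$ and $q_j^\star=1$ on $(\tau,\tau^\star)$, and it is at least
$$
\sigma_1(\tau^\star-t)+\sigma_0(t-\tau)-Bd|\delta_j| .
$$
Integrating from $\tau^\star$ to $\tau$ gives, in both cases,
\begin{equation}
\label{sj}
S_j\le\delta_j\,\omega(x_s,x(\tau))-(\mu_j-M\bar v^2)\delta_j^2+Bd\,\delta_j^2 .
\end{equation}

Next, $i(\tau)=y+\gamma(\tau)v(\tau)$ and $i(x_s)=y^\star+\gamma(\tau^\star)v_s$, so
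$$
\omega(x_s,x(\tau))=v_sy-v(\tau)y^\star-M\delta_jv_sv(\tau).
$$
Here $v_sv(\tau)=\bar v^2+O(d)$. Furthermore, $0\le\delta_jy^\star\le BT\sqrt\eta$ by \eqref{vi}, and $v(\tau)\ge\bar v/2-Be\ge-Be^2$. Substitution in \eqref{sj} yields
$$
S_j\le v_s\delta_jy_j-\mu_j\delta_j^2+B(e+\sqrt\eta)\delta_j^2+B\sqrt\eta\,Te^2 .
$$
The cubic term is controlled by $|\delta_j|\le T\le\eta$, since
$$
e\delta_j^2\le\sqrt T\,(\sqrt Te)\,|\delta_j|\le\tfrac12\sqrt\eta\,(Te^2+\delta_j^2).
$$
Now sum over $j$ and insert the result in \eqref{bal}. Use the lower bound of \eqref{osc} for the integral and its upper bound for $e^2$. This gives
$$
(1+\alpha T)H(k+1)-H(k)\le\sum_jv_j^\star(\tau_j^\star)\delta_jy_j-\mu|\delta|^2+B\sqrt\eta\,\big(TH(k)+|\delta|^2\big).
$$
Inequality \eqref{pas2} follows once $B\sqrt{\eta_0}\le\frac12\min\{\alpha,\mu\}$. It is \eqref{str} with $\psi_j(u)=v_j^\star(\tau_j^\star)(u-u_j^\star)$ and $k_0=0$. Lemma \ref{lem3}(b) then shows that $(x^\star(0),u^\star)$ is a globally exponentially stable fixed point.

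\medskip
\noindent\emph{Proof of (iii).} Since $M\ge0$, the inequality $\mu<0$ forces $\bar g\ne0$ and $\bar u>\frac12$. Averaging \eqref{vel} along $x^\star$ gives $(u^\star-\bar u)\bar g=O(\sqrt\eta)$. So, for small $\eta$, we have $0<u^\star<1$ and $y^\star=0$. Note that $b-\bar\rho a=\bar g/\bar v$. Hence, uniformly while the switch is on,
$$
\dot s^\star=(b-\gamma a)^\top\dot x^\star+Mv^\star\ \longrightarrow\ p:=\frac{(1-\bar u)|\bar g|^2+M\bar v^2}{\bar v}>0\qquad(\eta\to0).
$$
Thus $t/T+Ks^\star(t)$ first reaches $u^\star$ at $\tau^\star$, and does so transversally. The orbit is therefore a closed-loop solution, and nearby $\tau$ is a $C^1$ function of $(x(0),z)$.

Let $\Phi_1$ and $\Phi_0$ be the Jacobians of the flow along the orbit over the on and off intervals. Put $h:=b-\gamma(\tau^\star)a$, and let $p^\star$ be the left derivative of $s^\star$ at $\tau^\star$. Then
$$
d\tau=\frac{dz-Kh^\top\Phi_1\,dx(0)}{1/T+Kp^\star},\qquad dx(T)=\Phi_0\big(\Phi_1\,dx(0)+g(x_s)\,d\tau\big).
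$$
As $K\to\infty$, the Jacobian of the closed-loop map stays bounded, uniformly in $\lambda\in(0,1]$. Its block $\partial x(T)/\partial z$ tends to zero, and its block $\partial x(T)/\partial x(0)$ tends to
$$
A_\eta:=\Phi_0\big(I_n-g(x_s)h^\top/p^\star\big)\Phi_1 .
$$
As $\eta\to0$, $A_\eta$ tends to $I_n-\bar g\bar g^\top/(\bar vp)$. This matrix has the eigenvalue $1-|\bar g|^2/(\bar vp)$, which is less than $-1$ exactly when $\mu<0$. So, for each small $\eta$ and all large $K$, the Jacobian has an eigenvalue outside the closed unit disc.
\end{proof}

\begin{remark}
\label{rem2}
For one switch, $\mu>0$ reads
\begin{equation}
\label{one}
M>\Big(\bar u-\frac12\Big)\frac{|\bar g|^2}{\bar v^2}.
\end{equation}
For the buck converter this is $ME>(\bar u-\frac12)E/L$, the classical local condition of peak current-mode control \cite{HSU,FAN}. Proposition \ref{pro2} shows that, at high frequency, its generalization \eqref{one} is the threshold for \emph{global} stability with \emph{all} gains. By Remark \ref{rem1}, the choice $M=0$, $\rho=\bar\rho$ is the PI-PBC of \cite{HER} driven through the modulator \eqref{pi}. Part (iii) applies to it whenever $\frac12<\bar u<1$ and $\bar g\neq0$.
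\end{remark}

\begin{remark}
\label{rem3}
If the parameters are known, a desired periodic modulated solution $x^\circ$ is assigned by choosing $\rho$ so that $\gamma/\beta=i^\circ/v^\circ$ at its turn-off instants, assuming $v^\circ>0$ there. In Proposition \ref{pro1} this is always possible if $c_3=0$, because $\gamma/\beta$ then obeys a globally Lipschitz scalar equation. If $c_3>0$, the attainable ratios form a half-line whose upper end tends to infinity as the on-time tends to zero. In Proposition \ref{pro2}, the argument for (i) shows that the periodic solution with duty ratio $\bar u$ is within $O(\sqrt T)$ of $\bar x$. So the required $\rho$ tends to $\bar\rho$ as $T\to0$.
\end{remark}

\begin{remark}
For the linear model \eqref{ph}, the observer of \cite{BOB} can be driven by $q$ in place of $u$, since its derivation uses only that the dynamics are affine in $x$. With known parameters and under its excitation assumption, it supplies the exact $v_j$ and $i_j$ after a finite time. Proposition \ref{pro2}(ii) then gives global convergence of the switched circuit with the sensors of \cite{BOB}.
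\end{remark}

\subsection{The comparator without a latch}

Letting the gain tend to infinity and removing the latch leads to the law
\begin{equation}
\label{com}
q_j=1\ \text{ if }s_j<0,\qquad q_j=0\ \text{ if }s_j>0,\qquad q_j\in[0,1]\ \text{ if }s_j=0,
\end{equation}
where $s_j=i_j-\gamma_j(t)v_j$ and $t$ is now the absolute time. The last case allows sliding motions. The switches need not share a clock.

\begin{proposition}
\label{pro3}
Let $\alpha\ge0$, let $v_j\ge0$ on $\X$ for all $j$, and let the $\gamma_j$ be bounded and measurable.
\begin{enumerate}[(i)]
\item The closed loop \eqref{sys}, \eqref{com} has a unique state trajectory from each initial condition. Any two trajectories satisfy $|x(t)-x'(t)|\le e^{-\alpha t}|x(0)-x'(0)|$.
\item Let the $\gamma_j$ be $T$-periodic. If $\alpha>0$, there is a globally exponentially stable $T$-periodic solution. If $\alpha=0$, a locally asymptotically stable $T$-periodic solution is globally asymptotically stable.
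\item Let $x^\circ$ be a $T$-periodic modulated solution with $v_j^\circ>0$ and constant duty ratios in $(0,1)$. There are sawtooth carriers for which $x^\circ$ solves the closed loop. For these carriers, every solution that converges to $x^\circ$ eventually has exactly one pulse per switch and period.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The law \eqref{com} says that $(q_j-w)s_j\le0$ for all $w\in[0,1]$. By \eqref{key}, two closed-loop solutions satisfy
$$
(q_j-q_j')\,\omega_j(x',x)=v_j'(q_j-q_j')s_j+v_j(q_j'-q_j)s_j'\le0 .
$$
So \eqref{inc} gives the estimate, and with it uniqueness.

For existence, use the locally Lipschitz feedback $q^\epsilon=\sat(-s^\epsilon/\epsilon)$, which satisfies $(q_j^\epsilon-w)s_j^\epsilon\le\epsilon$. By \eqref{abs}, its solutions $x^\epsilon$ are bounded and equi-Lipschitz on bounded intervals. Along a sequence $\epsilon\to0$, they converge uniformly there, and $q^\epsilon$ converges weak-$*$ to some $q$. Let $x$ be the solution of \eqref{sys} with input $q$ and the same initial state. By \eqref{inc},
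$$
\tfrac12|x^\epsilon(t)-x(t)|^2\le\sum_j\int_0^t(q_j^\epsilon-q_j)\,\omega_j(x,x^\epsilon)\,dt'\longrightarrow0 .
$$
Passing to the limit for $w=0$ and $w=1$ shows that $(x,q)$ satisfies \eqref{com} almost everywhere.

(ii) The period map is a contraction of $\X$ if $\alpha>0$, and is nonexpansive if $\alpha=0$. In the latter case the basin of an asymptotically stable fixed point is open in $\X$. By nonexpansiveness it is also closed. Since $\X$ is connected, the basin is $\X$.

(iii) In a small tube around $x^\circ$, the derivative of $i_j/v_j$ is bounded, whatever $q$ is. Take $M_j$ larger than this bound. Let $\gamma_j$ have slope $-M_j$ on each period and equal $i_j^\circ/v_j^\circ$ at the turn-off instant. Along any solution in the tube, $s_j/v_j$ is then strictly increasing on each period. It changes sign at the prescribed instant along $x^\circ$, and exactly once along all nearby solutions.
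\end{proof}

\subsection{The passive output is the only possible choice}

Our last result explains why the controller regulates $i/v$. It concerns the averaged model, and is in the spirit of the converse passivity theorem of \cite{COL}. Consider any finite-dimensional, time-invariant, $C^1$ controller with inputs $(v,i)$ and output $u$. Suppose that it has an equilibrium with values $(\bar v,\bar i,\bar u)$, where $\bar v>0$. Let $\mathcal K_v(p)$ and $\mathcal K_i(p)$ be the transfer functions of its linearization.

\begin{proposition}
\label{pro4}
Suppose that the closed-loop equilibrium is stable for every averaged converter \eqref{ph} with $n=2$, $m=1$ and $R>0$ that satisfies \eqref{cell} and has this operating point. Then
$$
\mathcal K_v=-\bar\rho\,\mathcal K_i,\qquad\bar\rho:=\bar i/\bar v .
$$
That is, the linearized controller responds to $i-\bar\rho v$ alone.
\end{proposition}

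\begin{proof}
Put $\xi:=(v,i)^\top$, $J\xi:=(-i,v)^\top$ and $h:=J\bar\xi\ne0$. For $\epsilon,\kappa>0$ and $\nu\in\rea$, the system
$$
\epsilon\dot\xi=-\kappa\xi+(\nu+u)J\xi+E
$$
is such a converter, provided $E\in\rea^2$ is chosen to make $(\bar\xi,\bar u)$ an equilibrium.

Fix a real $p>0$ that is not an eigenvalue of the linearized controller, and let $\mathcal K:=(\mathcal K_v(p),\mathcal K_i(p))$. Suppose that $(h^\top\zeta)(\mathcal K\zeta)>0$ for some $\zeta\in\rea^2$. Then $h\mathcal K\zeta=\kappa'\zeta+\nu'J\zeta$ with $\kappa'>0$. Take $\kappa=\epsilon p=\kappa'/2$ and $\nu=-\nu'-\bar u$. We obtain
$$
\epsilon p\,\zeta=-\kappa\zeta+(\nu+\bar u)J\zeta+h\mathcal K\zeta .
$$
So $p$ is an eigenvalue of the linearized closed loop, which contradicts stability.

Hence $(h^\top\zeta)(\mathcal K\zeta)\le0$ for all $\zeta$. This forces $\mathcal K$ to vanish on the kernel of $h^\top$, which contains $\bar\xi$. Thus $\bar v\mathcal K_v(p)+\bar i\mathcal K_i(p)=0$ for infinitely many $p$, and therefore identically.
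\end{proof}

\section{Application to the Boost, Buck-Boost and \'Cuk Converters}
\label{sec5}

\subsection{Boost and buck-boost converters}

With diodes imposing $i\ge0$ and $v_o\ge0$, both converters are described in the interior of $\X$ by
$$
L\frac{di}{dt}=E-r_Li-(1-q)v,\qquad C\frac{dv_o}{dt}=(1-q)i-\ell(v_o).
$$
Here $v=v_o$ for the boost converter and $v=v_o+E$ for the buck-boost converter. Let $E>0$ and $r_L>0$. Let the load characteristic $\ell$ be Lipschitz and strongly increasing, with $0\le\ell(v_o)\le G_Lv_o$ for $v_o\ge0$. Then Assumption \ref{ass1} holds with $\alpha>0$.

The constraint $i\ge0$ can only increase $di/dt$, and the constraint $v_o\ge0$ does not alter $dv_o/dt$. So \eqref{slew} holds on all of $\X$ with
$$
c_0=\frac1L,\qquad c_1=\frac{r_L}L,\qquad c_2=\frac{G_L}C,\qquad c_3=\frac1C,
$$
and with any larger constants.

The blocking voltage is positive along the steady orbit. For the buck-boost converter this is immediate. For the boost converter, $\dot v\ge-c_2v$ and periodicity show that $v^\star$ is either positive or identically zero. In the second case $i^\star\equiv E/r_L$ and $u^\star=1$. Then $y^\star>0$, which contradicts \eqref{vi}.

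Proposition \ref{pro1}(ii) therefore applies with no further hypothesis. Lower bounds on $L$ and $C$ and upper bounds on $r_L$ and $G_L$ suffice to design the carriers. The closed loop is then globally asymptotically stable for every source voltage, reference, period and pair of gains, in continuous or discontinuous conduction.

\subsection{\'Cuk converter}

The switched version of the example of \cite{BOB} is
\begin{align*}
L_1\frac{di_1}{dt}&=E-r_1i_1-(1-q)v_2,& C_1\frac{dv_2}{dt}&=(1-q)i_1+qi_3,\\
L_2\frac{di_3}{dt}&=-r_2i_3-qv_2-v_4,& C_2\frac{dv_4}{dt}&=i_3-\frac{v_4}r .
\end{align*}
It satisfies \eqref{cell} with $v=v_2$ and $i=i_1-i_3$. Proposition \ref{pro2} applies once $C_1$ is given some leakage, as the hypothesis $R>0$ of \cite{BOB} also requires. Condition \eqref{one} becomes
$$
M>\Big(\bar u-\frac12\Big)\Big(\frac1{L_1}+\frac1{L_2}+\frac{\bar\rho^2}{C_1}\Big).
$$
The values used in \cite{BOB} are $E=12$ V, $r_1=r_2=1.7\ \Omega$, $r=20\ \Omega$, $L_1=L_2=10$ mH and $C_1=22\ \mu$F. For small leakage, the low-current equilibrium with $\bar v_4=-15$ V has $\bar u\approx0.622$ and $\bar\rho\approx0.0757$ S. The critical slope is then about $56$ S/s. At sufficiently high frequency, a larger slope gives global stability for all gains, whereas a smaller one gives instability for large gains.

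With the comparator \eqref{com}, neither leakage nor high frequency is needed. Include the constraint $v_2\ge0$, which the diodes of the switching cell enforce. Assign an orbit with $v_2^\circ>0$ as in Proposition \ref{pro3}(iii). Solutions near it have $q=0$ on a fixed subinterval of the period, where their difference from the orbit obeys a linear equation. The energy of this difference can remain constant only if its components $i_1,i_3,v_4$ vanish. The first equation then shows that its component $v_2$ vanishes too. So the flow is a strict contraction on this subinterval, and it is nonexpansive on the rest of the period. The orbit is thus locally asymptotically stable and, by Proposition \ref{pro3}(ii), globally so.

\section{Conclusions and Future Work}
\label{sec6}

For lossy converters built from switching cells, the all-gains property of the PI-PBC survives pulse-width modulation, provided that the passive output is sampled at turn-off and compensated by a suitable carrier. It holds at every frequency under the slew-rate bounds \eqref{slew}. At high frequency it holds under the slope condition $\mu>0$, at operating points satisfying \eqref{equ}, and for one switch the threshold cannot be lowered.

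Several questions remain. We have not shown that \eqref{mu} is sharp for several switches, and the bound $\eta_0$ has not been optimized. The analysis does not cover computation delays, switch-dependent resistances, or one gate signal driving several independent cells. Exact regulation of the output voltage with an unknown load calls for an outer loop acting on $\rho$. Proposition \ref{pro4} indicates that such a loop must use some knowledge of the surrounding circuit. Finally, the controller has yet to be tested experimentally.

\end{document}
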